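# Infimal convolution of Gaussian and Poisson discrepancies is exact up to half a photon

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infimal convolution of an $L^2$ and a Kullback–Leibler discrepancy is a tractable substitute for the exact likelihood of mixed Gaussian–Poisson noise. We ask how much the substitution changes the reconstructed image. For every convex regulariser, with or without blur, we show that an exact-likelihood reconstruction is an infimal convolution reconstruction from data altered by at most half a photon at each pixel, and conversely. We find the optimal range of this alteration at every noise level. For total variation denoising this gives sharp pointwise bounds between the two reconstructions. In the high-resolution limit the exact model recovers the true image, while the infimal convolution model overestimates it by an amount strictly between zero and half a photon. Finally, we give two ways of correcting the model.

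## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and let $f$ be an image on $\Omega$, with intensities measured in photons. At a pixel of true intensity $u\ge0$, the detector returns the sum of a count with law $\mathrm{Pois}(u)$ and an independent read-out error with law $\mathcal N(0,\sigma^2)$, where $\sigma>0$. The observed value has density
$$
p_u(f)=\sum_{k=0}^\infty \frac{e^{-u}u^k}{k!}\,\frac{e^{-(f-k)^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}. \tag{1.1}
$$
Given a weight $\alpha>0$ and a data fidelity $\phi$, Total Variation (TV) denoising solves
$$
\min_{u\in BV(\Omega),\ u\ge0}\Big\{\alpha|Du|(\Omega)+\int_\Omega\phi(u,f)\,dx\Big\}. \tag{1.2}
$$

Maximum A Posteriori (MAP) estimation leads to the fidelity $-\log p_u(f)$. This choice is studied in [15, 2, 5]. It is convex in $u$, but it involves an infinite series at every pixel, and it is often replaced by a Gaussian or shifted Poisson approximation, see [11].

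Another approach estimates the image and the read-out error jointly. It was introduced in a discrete setting by Lanza, Morigi, Sgallari and Wen [10]. Calatroni, De Los Reyes and Schönlieb [3] developed it in function spaces as the TV-IC model, whose fidelity is an infimal convolution (IC) of the two single-noise fidelities. It has since been used in light-sheet microscopy [16] and in plug-and-play reconstruction [14].

As explained in [3], the IC fidelity comes from (1.1) by treating $k$ as a real variable, replacing the sum by a supremum, and applying Stirling's formula. Each step looks crude at low counts, which is where the mixed model matters. The two reconstructions are compared numerically in [3], but we know of no estimate relating them. In this work we answer the following question.

*By how much must the data be changed for the infimal convolution model to return the exact-likelihood reconstruction?*

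### 1.1 The reference models

Throughout, $h:=1/\sigma^2$ and
$$
d(z,u):=z\log(z/u)-z+u,
$$
with $d(0,u)=u$ and $d(z,0)=+\infty$ for $z>0$.

**The exact likelihood.** The TV-GP model is (1.2) with
$$
\phi_{GP}(u,f):=-\log\big(\sqrt{2\pi}\,\sigma\,p_u(f)\big).
$$
We denote its solution by $u_{GP}[f]$.

**The infimal convolution.** The TV-IC model is (1.2) with
$$
\phi_{IC}(u,f):=\min_{z\ge0}\Big\{\frac h2(f-z)^2+d(z,u)\Big\}.
$$
We denote its solution by $u_{IC}[f]$. In the notation of [3], the weights are $\lambda_1=1/(\alpha\sigma^2)$ and $\lambda_2=1/\alpha$, and $v=f-z$ is the extracted Gaussian component.

**Main results.** There is an explicit constant $c_\sigma\in(0,\tfrac12)$ such that, for all bounded data and all $\alpha$,
$$
u_{GP}[f]=u_{IC}[f']\qquad\text{for some } f' \text{ with }\quad f-\tfrac12\le f'\le f+c_\sigma. \tag{1.3}
$$
Both constants are optimal for every $\sigma$, and $c_\sigma<4\cdot10^{-8}$ when $\sigma\ge1$. The same relation holds for arbitrary convex regularisers and affine forward operators. For TV denoising it implies
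$$
u_{IC}[f-\tfrac12]\le u_{GP}[f]\le u_{IC}[f+c_\sigma].
$$
The difference between the models does not average out over many pixels. TV-GP is consistent, whereas TV-IC has a limiting bias in $(0,\tfrac12)$.

**Organisation of the paper.** Section 2 introduces a family of shifted IC models. In Section 3 we show that the exact likelihood belongs to this family and find the range of its shift. Section 4 proves (1.3) and compares the images and the noise components. Section 5 treats the high-resolution limit, and Section 6 gives two corrections of the IC model. Routine proofs and the classical results we use are in the appendices.

## 2 The variational model

### 2.1 Shifted fidelities

**Definition 2.1.** A *shift* is a bounded continuous function $\varepsilon:[0,\infty)\to\mathbb R$ such that $z\mapsto z+\varepsilon(z)$ is strictly increasing. Its fidelity is
$$
\phi_\varepsilon(u,f):=\min_{z\ge0}\Big\{\frac h2(f-z)^2+d(z,u)+h\int_0^z\varepsilon(t)\,dt\Big\},\qquad u\ge0,\ f\in\mathbb R. \tag{2.1}
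$$

The expression in braces is jointly convex in $(u,z)$, and $\phi_0=\phi_{IC}$.

**Proposition 2.2.** *Let $\varepsilon$ be a shift. For $u\ge0$ and $f\in\mathbb R$, the equation*
$$
us+\varepsilon(us)+\sigma^2\log s=f \tag{2.2}
$$
*has a unique solution $s=s_\varepsilon(u,f)>0$. It is continuous, strictly decreasing in $u$, strictly increasing in $f$, and at most $e^{h(f-\varepsilon(0))}$. The minimum in (2.1) is attained only at $z=us$. The function $\phi_\varepsilon(\cdot,f)$ is $C^1$ and strictly convex on $[0,\infty)$, with*
$$
\partial_u\phi_\varepsilon(u,f)=1-s_\varepsilon(u,f).
$$

*Proof.* See Appendix A. ∎

### 2.2 Regularisers and forward operators

Several of our results do not depend on the TV term. By the *general setting* we mean the following.

- $(\Omega,dx)$ is a finite measure space, for example a finite set of pixels.
- $\mathcal C$ is a convex subset of a real vector space, and $R:\mathcal C\to\mathbb R$ is convex.
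- $K:\mathcal C\to L^\infty(\Omega)$ is affine, with $Ku\ge0$ for all $u\in\mathcal C$.

For $f\in L^\infty(\Omega)$ we minimise over $\mathcal C$ the functional
$$
J_\varepsilon^f(u):=R(u)+\int_\Omega\phi_\varepsilon(Ku,f)\,dx.
$$
To each $u$ we attach its *ratio* $s:=s_\varepsilon(Ku,f)$, its *count* $z:=s\,Ku$, and its *Gaussian component* $v:=f-z$. The functions $s$, $z$ and $\log s$ are bounded, by Proposition 2.2.

**Proposition 2.3.** *An element $u\in\mathcal C$ with ratio $s$ minimises $J_\varepsilon^f$ if and only if*
$$
R(u')-R(u)+\int_\Omega(1-s)(Ku'-Ku)\,dx\ge0\qquad\text{for all }u'\in\mathcal C. \tag{2.3}
$$
*For bounded $f$, problem (1.2) with $\phi=\phi_\varepsilon$ has a unique solution $u_\varepsilon[f]$, and this solution is bounded.*

*Proof.* See Appendix A. ∎

TV denoising is therefore the case where $\mathcal C$ consists of the bounded nonnegative $BV$ functions, $R(u)=\alpha|Du|(\Omega)$, and $K$ is the identity.

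**Remark 2.4.** The admissible images in [3] satisfy $\log u\in L^1(\Omega)$. We allow all $u\ge0$, since solutions can vanish. Replacing $u$ by $u+1/n$ shows that the infimum is unchanged. We also omit the auxiliary bound on $v$ used in the existence proof of [3].

## 3 Statistical interpretation

### 3.1 The exact shift

Define
$$
\Lambda(\eta):=\log\sum_{k=0}^\infty\frac{e^{k\eta-hk^2/2}}{k!},\qquad\eta\in\mathbb R.
$$
Expanding the square in (1.1) gives, for $u>0$,
$$
\phi_{GP}(u,f)=u+\frac h2f^2-\Lambda(\log u+hf). \tag{3.1}
$$
It also shows that $\Lambda'(\log u+hf)$ is the conditional mean of the photon count given $f$, when the intensity is $u$.

The function $\Lambda$ is the log-Laplace transform of a measure with support $\{0,1,2,\dots\}$. Hence $\Lambda''>0$, and $\Lambda'$ maps $\mathbb R$ onto $(0,\infty)$. We may therefore define $g$ and $\delta$ on $(0,\infty)$ by
$$
z=\Lambda'(\eta)\iff\eta=\log z+h\,g(z),\qquad\qquad\delta(z):=g(z)-z. \tag{3.2}
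$$

**Lemma 3.1.** *For $z=\Lambda'(\eta)$,*
$$
g(z)=\frac12+\int_0^1\Lambda'(\eta-th)\,dt. \tag{3.3}
$$
*In particular, $g$ and $\delta$ extend continuously to zero with $g(0)=\delta(0)=\frac12$. For $z>0$ we have $\delta(z)<\frac12$ and*
$$
1-e^{-h}\le h\,g'(z)\le e^h-1. \tag{3.4}
$$

*Proof.* Differentiating the series and replacing $k$ by $k+1$ gives $\Lambda'(\eta)e^{\Lambda(\eta)}=e^{\eta-h/2}e^{\Lambda(\eta-h)}$. Thus
$$
\log\Lambda'(\eta)=\eta-\frac h2-\Lambda(\eta)+\Lambda(\eta-h), \tag{3.5}
$$
which is (3.3). The integral in (3.3) lies strictly between $0$ and $z$. This gives the limit at zero and the bound $\delta(z)<\frac12$.

Differentiating (3.3), we find
$$
g'(z)=\int_0^1\frac{\Lambda''(\eta-th)}{\Lambda''(\eta)}\,dt. \tag{3.6}
$$
By Corollary B.2, $|\Lambda'''|\le\Lambda''$. The integrand therefore lies between $e^{-th}$ and $e^{th}$, and (3.4) follows. ∎

The lower bound for $\delta$ reflects the fact that counts are integers. For $t\in\mathbb R$, let $G_t$ be the discrete Gaussian variable with $\mathbb P(G_t=k)$ proportional to $e^{-h(k-t)^2/2}$, $k\in\mathbb Z$. Set
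$$
\Theta(t):=\mathbb E\,G_t,\qquad c_\sigma:=\max_{t\in\mathbb R}\,\big(\Theta(t)-t\big). \tag{3.7}
$$
The function $\Theta$ is strictly increasing, since $\Theta'(t)=h\operatorname{Var}G_t$. By symmetry it fixes every point of $\frac12\mathbb Z$. Hence $c_\sigma<\frac12$. Poisson summation gives
$$
\Theta(t)-t=-\frac{4\pi\sigma^2\sum_{n\ge1}n\,e^{-2\pi^2\sigma^2n^2}\sin2\pi nt}{1+2\sum_{n\ge1}e^{-2\pi^2\sigma^2n^2}\cos2\pi nt}.
$$
It follows that $c_\sigma>0$, that $c_\sigma\sim4\pi\sigma^2e^{-2\pi^2\sigma^2}$ as $\sigma\to\infty$, and that $c_\sigma<4\cdot10^{-8}$ for $\sigma\ge1$.

**Theorem 3.2.** *For every $\sigma>0$, the function $\delta$ is a shift, and*
$$
\max_{z\ge0}\delta(z)=\frac12,\qquad\inf_{z\ge0}\delta(z)=-c_\sigma.
$$

*Proof.* By Lemma 3.1, only the infimum remains to be found.

*Lower bound.* Fix $z>0$ and put $t:=g(z)>\frac12$ and $u:=\Theta(t)>\frac12$. Let $Z\sim\mathrm{Pois}(u)$ be independent of $G_t$, so that $Z-G_t$ has mean zero. We claim that
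$$
\mathbb P(Z-G_t=-1)\le\mathbb P(Z-G_t=0). \tag{3.8}
$$

By Proposition B.3, we can write $G_t=\sum_{j\ge1}(A_j-B_j)$ with independent Bernoulli variables whose means are summable. Let $G^{(n)}$ be the $n$-th partial sum and $u_n:=\mathbb EG^{(n)}$, so that $u_n\to u$. For large $n$, let $Z^{(n)}$ be an independent binomial variable with parameters $n$ and $u_n/n$. Then
$$
Z^{(n)}-G^{(n)}+n=Z^{(n)}+\sum_{j\le n}(1-A_j)+\sum_{j\le n}B_j
$$
is a sum of independent Bernoulli variables with mean exactly $n$. By Darroch's theorem (Proposition B.4), the value $n$ is at least as likely as $n-1$. Letting $n\to\infty$ proves (3.8).

We have $\mathbb P(Z=k-1)=(k/u)\,\mathbb P(Z=k)$. The left side of (3.8) divided by the right side is therefore $z'/u$, where $z':=\Lambda'(\log u+ht)$. Hence $z'\le u$. By (3.2),
$$
g(z')=t+\sigma^2\log(u/z')\ge t=g(z).
$$
Since $g$ is strictly increasing, $z\le z'\le u=\Theta(t)$. Thus $\delta(z)=t-z\ge t-\Theta(t)\ge-c_\sigma$.

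*Sharpness.* Let $t_0$ attain the maximum in (3.7). For large integers $n$ put $z_n:=g^{-1}(n+t_0)$. Since $\delta$ is bounded, so is $z_n-n$. By (3.2), $z_n-n$ is the mean of the distribution on the integers $j\ge-n$ with weights proportional to
$$
\frac{z_n^{\,j}\,n!}{(n+j)!}\;e^{-h(j-t_0)^2/2}.
$$
The first factor tends to $1$ for each $j$. It is at most $2^{|j|}$ once $\frac12\le z_n/n\le2$. Dominated convergence gives $z_n-n\to\Theta(t_0)$, and so $\delta(z_n)\to t_0-\Theta(t_0)=-c_\sigma$. ∎

### 3.2 The likelihood as an infimal convolution

**Theorem 3.3.** *For all $u\ge0$ and $f\in\mathbb R$, we have $\phi_{GP}(u,f)=\phi_\delta(u,f)$. The minimiser $z$ in (2.1) is then the conditional mean of the photon count given $f$.*

*Proof.* For $u=0$ both fidelities equal $hf^2/2$, and the count is zero. Let $u>0$, and define
$$
\Psi(z):=z\log z-z+\frac h2z^2+h\int_0^z\delta(t)\,dt.
$$
By (3.2), $\Psi'$ is the inverse of $\Lambda'$. So $\max_{z\ge0}\{\eta z-\Psi(z)\}$ is attained at $z=\Lambda'(\eta)$, and its derivative in $\eta$ is $\Lambda'(\eta)$. As $\eta\to-\infty$ we have $z\to0$ and $\eta z=z\log z+hzg(z)\to0$. The maximum thus tends to zero, as does $\Lambda(\eta)$. Therefore
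$$
\Lambda(\eta)=\max_{z\ge0}\{\eta z-\Psi(z)\}.
$$
Substituting this in (3.1), with $\eta=\log u+hf$, gives (2.1) with $\varepsilon=\delta$. ∎

### 3.3 Connection with earlier work

The duality in the last proof is the standard one for exponential families [17]. Representations of conditional means as minimisers of penalised fidelities are studied in general by Gribonval and Nikolova [7]. What is specific here is that the resulting penalty differs from that of [3] only by a term whose derivative is controlled sharply by Theorem 3.2.

Convexity of $\phi_{GP}$ in $u$ is known [2, 5]. Approximations of its derivative are derived in [15], by a saddle-point method, and in [2]. Chouzenoux, Jezierska, Pesquet and Talbot [5] bound the error made by truncating (1.1). They also prove that the gradient is Lipschitz, with a constant exponential in $\max f/\sigma^2$. The bounds in (3.4) and Theorem 3.2 do not involve the data.

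For the IC fidelity, Toader et al. [16] prove convergence rates as the noise vanishes, and Qin et al. [14] prove convergence of plug-and-play algorithms. Equation (2.2) with $\varepsilon=0$ is the optimality condition used in [3, 14]. These results concern the IC model itself, whereas we compare it with the exact model at a fixed noise level.

## 4 Recovery of the exact model

### 4.1 The general convex case

By Theorem 3.3, the exact-likelihood functional is $J_\delta^f$. The IC functional is $J_0^f$.

**Theorem 4.1.** *In the general setting, let $f\in L^\infty(\Omega)$.*

*i) If $u$ minimises $J_\delta^f$ and has count $z$, then $u$ minimises $J_0^{f'}$, where*
$$
f':=f-\delta(z),\qquad f-\tfrac12\le f'\le f+c_\sigma.
$$

*ii) If $u$ minimises $J_0^f$ and has count $z$, then $u$ minimises $J_\delta^{f'}$, where*
$$
f':=f+\delta(z),\qquad f-c_\sigma\le f'\le f+\tfrac12.
$$

*In both cases the ratio and the count are unchanged.*

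*Proof.* Let $\varepsilon,\varepsilon'$ be any two shifts, and let $u$ have count $z$ for $J_\varepsilon^f$. By (2.2),
$$
s_\varepsilon(Ku,f)=s_{\varepsilon'}\big(Ku,\ f-\varepsilon(z)+\varepsilon'(z)\big). \tag{4.1}
$$
Condition (2.3) involves the shift and the data only through the ratio. So $u$ minimises $J_\varepsilon^f$ if and only if it minimises $J_{\varepsilon'}^{f-\varepsilon(z)+\varepsilon'(z)}$. Take $(\varepsilon,\varepsilon')=(\delta,0)$ and $(0,\delta)$, and apply Theorem 3.2. ∎

The theorem covers deblurring, higher-order regularisers, and the Huber-regularised discrete TV used in [3].

**Remark 4.2.** Other approximations need not have this property, even at the level of derivatives. For data $f'$, the shifted Poisson fidelity $u-(f'+\sigma^2)\log(u+\sigma^2)$ has derivative $1-s$, where $us+\sigma^2(s-1)=f'$. Matching the exact derivative requires $f'-f=\sigma^2(s-1-\log s)-\delta(us)$, which is unbounded.

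A feature emphasised in [3] is that the model also returns a decomposition of the noise. In the exact model, $v=f-z$ is the conditional mean of the read-out error at the reconstructed intensity. The two Gaussian components are within half a photon in root mean square.

**Proposition 4.3.** *In the general setting, the counts of any minimisers of $J_0^{f_1}$ and $J_0^{f_2}$ satisfy*
$$
\|z_1-z_2\|_{L^2}\le\|f_1-f_2\|_{L^2}. \tag{4.2}
$$
*Consequently, the Gaussian components of any minimisers of $J_0^f$ and $J_\delta^f$ satisfy*
$$
\|v_{IC}-v_{GP}\|_{L^2}\le\tfrac12|\Omega|^{1/2}.
$$
*Equality holds for TV denoising with $f\equiv\frac12$.*

*Proof.* Let $u_i$ be the minimisers, $s_i$ their ratios, and $a_i:=Ku_i\ge0$. Test (2.3) for each minimiser with the other and add. This gives $\int(a_1-a_2)(s_1-s_2)\,dx\ge0$. Since
$$
s_1\log(s_1/s_2)\ge s_1-s_2\ge s_2\log(s_1/s_2),
$$
we have $(z_1-z_2)\log(s_1/s_2)\ge(a_1-a_2)(s_1-s_2)$. Now multiply the identity
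$$
f_1-f_2=z_1-z_2+\sigma^2\log(s_1/s_2)
$$
by $z_1-z_2$ and integrate. We obtain $\|z_1-z_2\|_{L^2}^2\le\int(f_1-f_2)(z_1-z_2)\,dx$, which implies (4.2).

The second estimate follows from Theorem 4.1 i), because $|\delta|\le\frac12$. For $f\equiv\frac12$, the constants $u_{IC}=\frac12$ and $u_{GP}=0$ have ratio $1$ and so satisfy (2.3). Their counts are $\frac12$ and $0$. ∎

### 4.2 The total variation case

We return to (1.2), with $\alpha$ fixed. The next lemma is a form of the usual comparison argument for TV, see [4].

**Lemma 4.4.** *Let $u_1,u_2$ solve (1.2) for any shifts and bounded data, and let $s_1,s_2$ be their ratios. Let $\beta\ge0$. If $s_2<s_1$ a.e. on $\{u_2>u_1+\beta\}$, then $u_2\le u_1+\beta$ a.e. In particular, $f_2\le f_1$ implies $u_\varepsilon[f_2]\le u_\varepsilon[f_1]$.*

*Proof.* Put $\omega:=(u_2-u_1-\beta)_+$. The functions
$$
u_1+\omega=\max(u_1+\beta,u_2)-\beta,\qquad u_2-\omega=\min(u_1+\beta,u_2)
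$$
are nonnegative. By submodularity of TV, their total variations add up to at most $|Du_1|(\Omega)+|Du_2|(\Omega)$. Use them in (2.3) for $u_1$ and $u_2$ respectively, and add. This gives $\int(s_2-s_1)\,\omega\,dx\ge0$, so $\omega=0$. The last statement is the case $\beta=0$, by the monotonicity of $s_\varepsilon$. ∎

**Theorem 4.5.** *Let $f\in L^\infty(\Omega)$, let $v$ be the Gaussian component of $u_{IC}[f]$, and put $\kappa:=\|e^{-v/\sigma^2}\|_{L^\infty}$. Then, almost everywhere,*
$$
u_{IC}[f-\tfrac12]\le u_{GP}[f]\le u_{IC}[f+c_\sigma], \tag{4.3}
$$
$$
-\tfrac12\,\kappa\le u_{GP}[f]-u_{IC}[f]\le c_\sigma\,\kappa. \tag{4.4}
$$
*For every $\sigma$, neither $\frac12$ nor $c_\sigma$ can be decreased in (4.3) or in Theorem 4.1 i). The same holds for (4.4), for every prescribed value $\kappa>1$.*

*Proof.* Inequality (4.3) follows from Theorem 4.1 i) and Lemma 4.4.

For (4.4), let $u,s$ be the TV-IC solution and its ratio, and let $\tilde u,\tilde s$ be those of TV-GP. Since $v=\sigma^2\log s$, we have $s\ge1/\kappa$. By (2.2) and Theorem 3.2,
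$$
Q:=us-\tilde u\tilde s+\sigma^2\log(s/\tilde s)=\delta(\tilde u\tilde s)\in[-c_\sigma,\tfrac12].
$$
Where $u>\tilde u+\kappa/2$ we must have $s<\tilde s$, since otherwise $Q\ge(u-\tilde u)s>\frac12$. Where $\tilde u>u+c_\sigma\kappa$ we must have $\tilde s<s$, since otherwise $Q\le(u-\tilde u)s<-c_\sigma$. Two applications of Lemma 4.4 give (4.4).

*Sharpness of (4.3).* For constant data $f\equiv g(z)$ and $a\in\mathbb R$, condition (2.3) gives
$$
u_{GP}[f]=z,\qquad u_{IC}[f+a]=(z+\delta(z)+a)_+.
$$
By Theorem 3.2, the constants in (4.3) are optimal. Smaller constants in Theorem 4.1 i) would improve (4.3) through Lemma 4.4, so those are optimal too.

*Sharpness of (4.4).* Take $\Omega=(0,1)^2$, with left and right halves $\Omega_l,\Omega_r$, and let $0<\alpha<\frac12$. Set $s=1-2\alpha$ on $\Omega_l$ and $s=1+2\alpha$ on $\Omega_r$. For every $u'\in BV(\Omega)$,
$$
\int_{\Omega_r}u'\,dx-\int_{\Omega_l}u'\,dx=\int_\Omega\min(x_1,1-x_1)\,dD_1u'\le\tfrac12|Du'|(\Omega).
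$$
Hence $\alpha|Du'|(\Omega)+\int(1-s)u'\,dx\ge0$. Equality holds if $u'$ is constant on each half and larger on the right. Any such nonnegative function with ratio $s$ therefore satisfies (2.3).

Let $z$ take the values $z_l\ge0$ and $z_r$ on the two halves, with $z_r$ sufficiently large, and put $f:=g(z)+\sigma^2\log s$. By (2.2), $u_{GP}[f]=z/s$ and $u_{IC}[f]=g(z)/s$. Here $\kappa=1/(1-2\alpha)$, which can be any number above $1$, and
$$
u_{GP}[f]-u_{IC}[f]=-\kappa\,\delta(z_l)\quad\text{on }\Omega_l.
$$
Theorem 3.2 completes the proof. ∎

The bound (4.4) can be computed from the TV-IC output alone. For instance, if $v\ge-3\sigma$, the two images differ by at most $\frac12e^{3/\sigma}$ photons. The last example, with $z_l=0$ and $\alpha\to\frac12$, also shows that no universal bound holds for the difference of the images, even in $L^1$. This is why (1.3) is stated in terms of the data.

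## 5 The high-resolution limit

Joint estimation introduces one extra unknown per pixel. Since Neyman and Scott [13], it has been known that this can destroy consistency. We show that it does so here, and we bound the effect sharply.

### 5.1 The bias function

For $\mu\ge0$, let $F_\mu$ be a random variable with density $p_\mu$. For $\varepsilon\in\{0,\delta\}$ and $t\ge0$ put
$$
\bar s_\varepsilon(t,\mu):=\mathbb E\,s_\varepsilon(t,F_\mu).
$$
In both cases $s_\varepsilon(t,f)\le e^{hf}$. All exponential moments of $F_\mu$ are finite, locally uniformly in $\mu$. So $\bar s_\varepsilon$ is finite and continuous, and it is strictly decreasing in $t$.

**Proposition 5.1.** *For all $\mu\ge0$ we have $\bar s_\delta(\mu,\mu)=1$. The equation $\bar s_0(t,\mu)=1$ has a unique solution $t=b_\sigma(\mu)$. It is continuous in $\mu$ and satisfies*
$$
\mu<b_\sigma(\mu)<\mu+\tfrac12,\qquad\lim_{\sigma\to\infty}b_\sigma(\mu)=\mu+\tfrac12.
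$$

*Proof.* Write $F=F_\mu$. From (1.1), $\partial_up_u(f)=p_u(f-1)-p_u(f)$. Hence $s_\delta(u,f)=p_u(f-1)/p_u(f)$, and integration gives $\bar s_\delta(\mu,\mu)=1$.

*Lower bound.* Let $s:=s_0(\mu,F)$. Take expectations in (2.2) and use that $\log s<s-1$ almost surely. We get
$$
0=\mu(\mathbb Es-1)+\sigma^2\,\mathbb E\log s<(\mu+\sigma^2)(\mathbb Es-1).
$$
So $\bar s_0(\mu,\mu)>1$.

*Upper bound.* Let $r:=s_0(\mu,F-\frac12)$ and $\tilde r:=s_0(\mu+\frac12,F)$. By (4.1) and $\delta\le\frac12$, we have $r\le s_\delta(\mu,F)$. Hence $\mathbb Er\le1$. With $\psi(x):=\mu(x-1)+\sigma^2\log x$, equation (2.2) reads
$$
\psi(\tilde r)+\tfrac12(\tilde r-1)=F-\mu-\tfrac12=\psi(r).
$$
Put $\theta:=(\mu+\sigma^2)/(\mu+\sigma^2+\frac12)$ and $x:=1+\theta(r-1)$. The function $\psi$ is strictly concave, $\psi(1)=0$, and $r\ne1$ almost surely. Therefore
$$
\psi(x)>\theta\psi(r),\qquad\tfrac12(x-1)=(1-\theta)\psi'(1)(r-1)\ge(1-\theta)\psi(r).
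$$
Adding these gives $\psi(x)+\frac12(x-1)>\psi(r)$. Since $\psi$ is increasing, $\tilde r<x$. Thus $\bar s_0(\mu+\frac12,\mu)<\mathbb Ex\le1$.

Existence, uniqueness, continuity and the two bounds for $b_\sigma$ now follow from the continuity and strict monotonicity of $\bar s_0$.

*The limit.* Write $F=Z+\sigma W$, with $Z\sim\mathrm{Pois}(\mu)$ and $W\sim\mathcal N(0,1)$ fixed. Put $b:=b_\sigma(\mu)$ and $Y:=\sigma\log s_0(b,F)$. Then
$$
b(e^{Y/\sigma}-1)+\sigma Y=F-b.
$$
The two terms on the left do not have opposite signs, so $|Y|\le|F-b|/\sigma$. Since $b$ stays bounded, dividing the equation by $\sigma$ shows that $Y\to W$ pointwise as $\sigma\to\infty$. Taking expectations and using $\mathbb Ee^{Y/\sigma}=1$, we obtain
$$
b-\mu=-\sigma\,\mathbb EY=\sigma^2\,\mathbb E\big[e^{Y/\sigma}-1-Y/\sigma\big].
$$
By Fatou's lemma, the lower limit of the right side is at least $\mathbb EW^2/2=\frac12$. ∎

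### 5.2 Convergence of the reconstructions

Let $\Omega=(0,1)^2$ and let $u^\dagger\in L^\infty(\Omega)$, $u^\dagger\ge0$, be the true image. For $N$ a power of two, let $\Pi_N$ denote averaging over the squares of the regular $N\times N$ grid. The data $f_N$ are constant on each square. Their values are independent, with density $p_\mu$, where $\mu$ is the value of $\Pi_Nu^\dagger$ on that square.

**Theorem 5.2.** *Fix $\sigma>0$, and use in (1.2) weights with $\alpha_N\to0$ and $N\alpha_N\to\infty$. Then*
$$
\mathbb E\,\|u_{GP}[f_N]-u^\dagger\|_{L^1}\to0,\qquad\mathbb E\,\|u_{IC}[f_N]-b_\sigma(u^\dagger)\|_{L^1}\to0.
$$
*In particular, TV-IC is inconsistent for every true image.*

*Proof.* Let $(\varepsilon,u^*)$ be either $(\delta,u^\dagger)$ or $(0,b_\sigma(u^\dagger))$, and put $u_N:=u_\varepsilon[f_N]$. By uniqueness and $BV$ compactness, $u_N$ depends continuously in $L^1$ on the pixel values, so it is measurable. For $t>0$ define
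$$
A_N:=\{u_N>t\},\quad A^*:=\{u^*>t\},\quad S_N:=s_\varepsilon(t,f_N),\quad\bar S:=\bar s_\varepsilon(t,u^\dagger).
$$
By Proposition 5.1, $\bar S-1$ has the sign of $u^*-t$. Below, $C$ denotes constants independent of $N$ and $t$, and $\operatorname{Per}$ is the perimeter in $\Omega$.

*Step 1: level sets.* Let $s$ be the ratio of $u_N$. By (2.3), $u_N$ minimises the one-homogeneous functional
$$
\mathcal E(u):=\alpha_N|Du|(\Omega)+\int_\Omega(1-s)u\,dx
$$
over $\mathcal C$. So $\mathcal E\ge0$ on $\mathcal C$ and $\mathcal E(u_N)=0$. The coarea formula gives $\mathcal E(\chi_{A_N})=0$ for almost every $t$. Lower semicontinuity extends this to every $t>0$.

Moreover, $s-S_N$ is negative on $A_N$ and nonnegative elsewhere. Hence $A_N$ minimises
$$
A\mapsto\alpha_N\operatorname{Per}(A)+\int_A(1-S_N)\,dx. \tag{5.1}
$$

*Step 2: averaging.* Choose powers of two $L=L_N$ with $L/N\to0$ and $L\alpha_N\to\infty$. The pixel values of $\xi:=S_N-\mathbb ES_N$ are independent and centred, with variance at most $C$. Therefore
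$$
\mathbb E\|\xi\|_{L^2}^2\le C,\qquad\mathbb E\|\Pi_L\xi\|_{L^2}^2\le CL^2/N^2.
$$
The Poincaré inequality on each square of side $1/L$ gives
$$
\|\chi_A-\Pi_L\chi_A\|_{L^2}^2\le\|\chi_A-\Pi_L\chi_A\|_{L^1}\le C\operatorname{Per}(A)/L.
$$
By the Cauchy–Schwarz and Young inequalities,
$$
\Big|\int_A\xi\,dx\Big|\le\|\Pi_L\xi\|_{L^2}+\alpha_N\operatorname{Per}(A)+\frac{C\|\xi\|_{L^2}^2}{L\alpha_N}.
$$
Also $\mathbb ES_N=\bar s_\varepsilon(t,\Pi_Nu^\dagger)\to\bar S$ in $L^1$. So there are random variables $r_N\ge0$ with $\mathbb Er_N\to0$ such that, for all $A$ simultaneously,
$$
\Big|\int_A(S_N-\bar S)\,dx\Big|\le\alpha_N\operatorname{Per}(A)+r_N. \tag{5.2}
$$

*Step 3: convergence of a level set.* For any fixed set $A$ of finite perimeter, (5.1) and (5.2) give
$$
\int_{A_N}(1-\bar S)\,dx\le\int_A(1-\bar S)\,dx+2\alpha_N\operatorname{Per}(A)+2r_N.
$$
Subtract $\int_{A^*}(1-\bar S)\,dx$, take expectations, and let $N\to\infty$. Then let $A$ approach $A^*$ in measure. We obtain
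$$
\mathbb E\int_{A_N\triangle A^*}|1-\bar S|\,dx\to0.
$$
For all but countably many $t$, the set $\{u^*=t\}$ is null, so that $|1-\bar S|>0$ a.e. For these $t$ it follows that $\mathbb E|A_N\triangle A^*|\to0$.

*Step 4: integration in $t$.* Comparing $A_N$ with the empty set in (5.1) gives $|A_N|\le\int_{A_N}S_N\,dx$. Hence
$$
|A_N|\le2\int_{\{S_N>1/2\}}S_N\,dx.
$$
By (2.2), $S_N>\frac12$ implies $f_N\ge t/2-C$. Since $S_N\le e^{hf_N}$, we get
$$
\mathbb E|A_N|\le Ce^{-t/2}\,\mathbb E\int_\Omega e^{(h+1)f_N}dx\le Ce^{-t/2}.
$$
The function $u^*$ is bounded, so dominated convergence gives
$$
\mathbb E\|u_N-u^*\|_{L^1}=\int_0^\infty\mathbb E|A_N\triangle A^*|\,dt\to0.\qquad∎
$$

## 6 Correction of the IC model

### 6.1 A closed-form correction

For $\sigma^2\ge\frac12$, the function
$$
\hat\delta(z):=\frac{\sigma^2}{2(z+\sigma^2)}
$$
is a shift. Using it in (2.1) adds the single term $\frac12\log(1+z/\sigma^2)$ to the IC model, and the model remains jointly convex.

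**Proposition 6.1.** *Let $\sigma^2\ge\frac12$. Then $|\delta-\hat\delta|\le1/(4\sigma^2)$. Consequently, in the general setting, every minimiser of $J_\delta^f$ minimises $J_{\hat\delta}^{f'}$ for some $f'$ with $|f'-f|\le1/(4\sigma^2)$, and conversely.*

*Proof.* Let $z=\Lambda'(\eta)$ and $V(t):=\Lambda''(\eta-th)$, so that $|V'|\le hV$. Put
$$
a:=g'(z),\qquad m:=h\int_0^1V\,dt,\qquad\tau:=\frac{\int_0^1(1-t)V\,dt}{\int_0^1V\,dt}.
$$
By (3.3), $\delta(z)=\frac12-m\tau$. Differentiating (3.5) gives $V(0)=z(1-m)$, and (3.6) gives $m=ahV(0)$. Hence
$$
m=\frac{ahz}{1+ahz}<1,\qquad\text{while}\qquad\hat\delta(z)=\frac12-\frac12\,\frac{hz}{1+hz}.
$$
By (3.6), $|\log a|\le h$. The function $x\mapsto e^x/(1+e^x)$ is $\frac14$-Lipschitz, so $|m-hz/(1+hz)|\le h/4$. Next, the identity
$$
\int_0^1\big(\tfrac12-t\big)V\,dt=-\frac12\int_0^1t(1-t)V'\,dt
$$
shows that $|\tau-\frac12|\le h/8$. Therefore
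$$
|\delta(z)-\hat\delta(z)|\le m\,\big|\tau-\tfrac12\big|+\frac12\Big|m-\frac{hz}{1+hz}\Big|\le\frac h4.
$$
The statement about minimisers follows from (4.1) and (2.3). ∎

### 6.2 An exact iterative correction

The exact reconstruction can also be computed by repeated calls to an unmodified IC solver. Put $\bar h:=\sinh h$ and
$$
T(z):=z+\frac h{\bar h}\big(f-g(z)\big).
$$
Start from any bounded $z^0\ge0$. Let $u^{n+1}$ minimise the IC functional with the same $R$ and $K$, with Gaussian weight $\bar h$ in place of $h$, and with data $T(z^n)$. Let $z^{n+1}$ be its count. This is a forward–backward scheme [1] in the count variable. The series (1.1) enters only through the function $g$ of one variable.

**Proposition 6.2.** *Suppose that the iterates exist and that $J_\delta^f$ has a minimiser $u$ with count $z$, as is the case for TV denoising. Then, for every $\sigma>0$,*
$$
\|z^n-z\|_{L^2}\le\Big(\tanh\frac1{2\sigma^2}\Big)^n\,\|z^0-z\|_{L^2},
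$$
*and $Ku^n\to Ku$ in measure.*

*Proof.* By (2.2), the ratio $s$ of $u$ satisfies $\log s=h(f-g(z))$. Equivalently, $z+\bar h^{-1}\log s=T(z)$. So $s$ is also the ratio of $u$ in the IC model with weight $\bar h$ and data $T(z)$. By (2.3), $u$ minimises that functional.

By (3.4), $|hg'-\sinh h|\le\cosh h-1$. The map $T$ is therefore pointwise Lipschitz with constant $(\cosh h-1)/\sinh h=\tanh(h/2)$. Estimate (4.2), applied with weight $\bar h$, gives
$$
\|z^{n+1}-z\|_{L^2}\le\|T(z^n)-T(z)\|_{L^2}\le\tanh(h/2)\,\|z^n-z\|_{L^2}.
$$
Finally, the ratios satisfy $\log s^{n+1}=\bar h\,(T(z^n)-z^{n+1})\to\log s$ in $L^2$. Hence $Ku^n=z^n/s^n\to Ku$ in measure. ∎

The contraction factor does not depend on the data, the regulariser, the forward operator or the number of pixels. For $\sigma\ge2$ it is below $1/8$.

## 7 Conclusions and outlook

The exact Gaussian–Poisson fidelity is itself a jointly convex infimal convolution. Replacing it by the fidelity of [3] has the same effect as changing the data by at most half a photon, and we have determined the optimal range of this change for every noise level. This justifies the IC model at arbitrarily low counts whenever such a change is tolerable. For faint extended objects it may not be, because the resulting bias persists as the number of pixels grows.

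The work is theoretical, and we have not tested the two corrections on real data. We also leave the following questions open.

- Do pointwise bounds like those of Theorem 4.5 hold for regularisers that are not submodular, such as the isotropic finite-difference TV? Theorem 4.1 and Proposition 4.3 already apply to them.
- What replaces the half-photon bound when the read-out noise is spatially correlated?
- Is there a comparable relation for the salt & pepper and Gaussian model of [3]?

## Appendix A. Proofs

*Proof of Proposition 2.2.* The left side of (2.2) is continuous and strictly increasing in each of $s$ and $u$. As $s$ runs over $(0,\infty)$, it runs over $\mathbb R$. This gives existence, uniqueness, continuity and monotonicity. The upper bound is the value at $u=0$.

Let $u>0$. The derivative in $z$ of the expression in (2.1) is
$$
h\big(z+\varepsilon(z)-f\big)+\log(z/u).
$$
It is strictly increasing and vanishes at $z=us$. The minimiser is thus unique and continuous in $u$. The envelope theorem gives $\partial_u\phi_\varepsilon=\partial_ud(z,u)=1-s$.

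For $u=0$, only $z=0$ has finite cost. As $u\downarrow0$, both $z=us$ and $d(z,u)=u(s\log s-s+1)$ tend to zero. So $\phi_\varepsilon$ is continuous at $u=0$, and the formula for the derivative extends there. Strict convexity follows because $s$ is strictly decreasing in $u$. ∎

*Proof of Proposition 2.3.* Condition (2.3) is sufficient by the convexity of $\phi_\varepsilon(\cdot,f)$. For necessity, compare $u$ with $u+t(u'-u)$, use the convexity of $R$, divide by $t$, and let $t\downarrow0$. The limit can be taken under the integral, because $\partial_u\phi_\varepsilon$ is bounded for bounded data.

For (1.2), put $M:=\|f\|_\infty+\|\varepsilon\|_\infty$. By (2.2), $s_\varepsilon(t,f)<1$ for $t>M$. So truncation at $M$ increases neither the fidelity nor the total variation. A minimising sequence with values in $[0,M]$ is bounded in $BV(\Omega)$ and has a subsequence converging in $L^1$. The fidelity is continuous in $L^1$ and TV is lower semicontinuous, so the limit is a minimiser. Strict convexity gives uniqueness. ∎

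## Appendix B. Sums of Bernoulli variables

We use three classical results.

**Proposition B.1** (Morris, Feldstein and Bowen [12], Iserles [8]; see [18, §1]). *For $0<q<1$, the function $\sum_{k\ge0}q^{k(k-1)/2}x^k/k!$ is entire of order zero, and all its zeros are real and negative.*

**Corollary B.2.** *We have $|\Lambda'''|\le\Lambda''$ on $\mathbb R$.*

*Proof.* Take $q=e^{-h}$ and $x=e^{\eta-h/2}$. By Hadamard's factorisation theorem,
$$
\Lambda(\eta)=\sum_j\log(1+a_je^\eta),\qquad a_j>0,\quad\sum_ja_j<\infty.
$$
With $\pi_j:=a_je^\eta/(1+a_je^\eta)$, we get $\Lambda''=\sum_j\pi_j(1-\pi_j)$ and $\Lambda'''=\sum_j\pi_j(1-\pi_j)(1-2\pi_j)$. ∎

**Proposition B.3** (compare Kemp [9]). *The variable $G_t$ has the law of $\sum_{j\ge1}(A_j-B_j)$, where the $A_j$ and $B_j$ are independent Bernoulli variables with summable means.*

*Proof.* Jacobi's triple product identity states that
$$
\sum_{k\in\mathbb Z}q^{k^2}x^k=\prod_{j\ge1}(1-q^{2j})(1+q^{2j-1}x)(1+q^{2j-1}x^{-1}).
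$$
Take $q=e^{-h/2}$ and $x=e^{ht}\zeta$, and divide by the value at $\zeta=1$. The left side becomes $\mathbb E\,\zeta^{G_t}$. The right side becomes the generating function of the stated sum, where $A_j$ has odds $q^{2j-1}e^{ht}$ and $B_j$ has odds $q^{2j-1}e^{-ht}$. ∎

**Proposition B.4** (Darroch [6]). *Let $S$ be a finite sum of independent Bernoulli variables whose mean $n=\mathbb ES$ is an integer. Then $\mathbb P(S=j)\le\mathbb P(S=n)$ for all $j$.*

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[2] F. Benvenuto, A. La Camera, C. Theys, A. Ferrari, H. Lantéri and M. Bertero, The study of an iterative method for the reconstruction of images corrupted by Poisson and Gaussian noise, *Inverse Problems* 24 (2008), 035016.

[3] L. Calatroni, J. C. De Los Reyes and C.-B. Schönlieb, Infimal convolution of data discrepancies for mixed noise removal, *SIAM J. Imaging Sci.* 10 (2017), 1196–1233; arXiv:1611.00690.

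[4] A. Chambolle, V. Caselles, D. Cremers, M. Novaga and T. Pock, An introduction to total variation for image analysis, in *Theoretical Foundations and Numerical Methods for Sparse Recovery*, De Gruyter, 2010.

[5] E. Chouzenoux, A. Jezierska, J.-C. Pesquet and H. Talbot, A convex approach for image restoration with exact Poisson–Gaussian likelihood, *SIAM J. Imaging Sci.* 8 (2015), 2662–2682.

[6] J. N. Darroch, On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* 35 (1964), 1317–1321.

[7] R. Gribonval and M. Nikolova, On Bayesian estimation and proximity operators, *Appl. Comput. Harmon. Anal.* 50 (2021); arXiv:1807.04021.

[8] A. Iserles, On the generalized pantograph functional-differential equation, *European J. Appl. Math.* 4 (1993), 1–38.

[9] A. W. Kemp, Characterizations of a discrete normal distribution, *J. Statist. Plann. Inference* 63 (1997), 223–229.

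[10] A. Lanza, S. Morigi, F. Sgallari and Y.-W. Wen, Image restoration with Poisson–Gaussian mixed noise, *Comput. Methods Biomech. Biomed. Eng. Imaging Vis.* 2 (2014), 12–24.

[11] Y. Marnissi, Y. Zheng, E. Chouzenoux and J.-C. Pesquet, A variational Bayesian approach for image restoration. Application to image deblurring with Poisson–Gaussian noise, arXiv:1610.07519.

[12] G. R. Morris, A. Feldstein and E. W. Bowen, The Phragmén–Lindelöf principle and a class of functional differential equations, in *Ordinary Differential Equations*, Academic Press, 1972, 513–540.

[13] J. Neyman and E. L. Scott, Consistent estimates based on partially consistent observations, *Econometrica* 16 (1948), 1–32.

[14] Z. Qin, H. Y. Tan, A. Biguri, J. Liang and C.-B. Schönlieb, Mixed-noise plug-and-play with infimal convolution fidelities and multiple priors, arXiv:2609.33897.

[15] D. L. Snyder, C. W. Helstrom, A. D. Lanterman, M. Faisal and R. L. White, Compensation for readout noise in CCD images, *J. Opt. Soc. Amer. A* 12 (1995), 272–283.

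[16] B. Toader, J. Boulanger, Y. Korolev, M. O. Lenz, J. Manton, C.-B. Schönlieb and L. Mureşan, Image reconstruction in light-sheet microscopy: spatially varying deconvolution and mixed noise, *J. Math. Imaging Vision* 64 (2022); arXiv:2108.03642.

[17] M. J. Wainwright and M. I. Jordan, Graphical models, exponential families, and variational inference, *Found. Trends Mach. Learn.* 1 (2008), 1–305.

[18] L. Wang and C. Zhang, Zeros of the deformed exponential function, *Adv. Math.* 332 (2018); arXiv:1709.04357.
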